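\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\size}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On the Performance of Finite-Precision Decoders\\ of LDPC Codes with Unlimited Node Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Practical decoders of LDPC codes exchange messages of only a few bits. This paper bounds from both sides the number of iterations that this restriction costs. We consider $(J,K)$-regular ensembles with $3\le J<K$, in the limit of infinite block length, after $l$ flooding iterations. The channel is binary-input, memoryless and symmetric, lies below the belief propagation (BP) threshold, and has a log-likelihood ratio with an exponential moment. The binary symmetric and Gaussian channels are included, and the erasure channel is not. Messages in iteration $t$ take $q_t$ values, where $q_t$ is nondecreasing. The nodes may have unlimited memory and may follow arbitrary, even non-extrinsic, rules. We prove that the smallest bit error rate $P^*$ satisfies
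\[
l\ln(J-1)-\Gamma_l-O(1)\le \ln\ln\frac1{P^*}\le l\ln(J-1)-\kappa_J\Gamma_l+O(1),\qquad
\Gamma_l=\sum_{t<l}\ln\frac{q_t}{q_t-1},
\]
where $\kappa_J\ge 1/300$ for every $J$ and $\kappa_J\to1$ as $J\to\infty$. Hence some decoder stays within a constant number of iterations of BP if and only if $\sum_t1/q_t<\infty$. The achievability bound is attained by a sigma-delta decoder whose main stage keeps one register per edge.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes \cite{gallager} owe their place in high-throughput systems to decoders that are local and parallel. Two resources largely determine the cost of such a decoder: the number of iterations, which sets the latency, and the number of bits in a message, which sets the wiring. A theory of low-complexity decoding should say how the bit error rate (BER) depends on both.

The dependence on the number $l$ of iterations is understood for belief propagation (BP) with real-valued messages. Density evolution \cite{ru01} computes the limiting BER recursively. For regular codes of variable degree $J\ge3$ below the threshold, Lentmaier et al.\ \cite{lentmaier} bounded it above by $2^{-a2^{bl}}$ with $b=\log_2(J-1)$. Grover et al.\ \cite{grover} gave general lower bounds in terms of the size of a decoding neighborhood. Peng et al.\ \cite{peng} used the minimum weight of a codeword of the computation tree to obtain a lower bound with the same main term $b=\log_2(J-1)$, for $l$ up to a constant multiple of the logarithm of the block length. These lower bounds do not depend on the size of the messages.

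For messages of finite precision, particular algorithms have been analyzed. Ganesan et al.\ \cite{ganesan} showed that the BER of Gallager's algorithm A decays exponentially in $l$, and that of algorithm B doubly exponentially when $J\ge4$. Kudekar et al.\ \cite{kudekar} studied when double-exponential decay survives the saturation of BP messages. The closest general results concern detection on a $d$-ary tree in which each edge carries \emph{one} message from an alphabet of size $q$. There Kanoria and Montanari \cite{km} gave a scheme that multiplies the error exponent by $d(1-1/q)$ at each level. They showed that no scheme exceeds $(d+1)/2$ when $q=2$; see also \cite{zhang}. For $q\ge3$, their converse requires an irreducible rule common to all nodes, and gives a loss that is exponentially small in $q$.

An iterative decoder is much more powerful than such a tree. Each edge is used $l$ times in both directions. A node can remember what it rounded off and send it later, and it can adapt to the replies of its neighbors. Decoders with short messages and node memory have been proposed for this reason \cite{mobini}. Indeed, on the binary erasure channel (BEC), memory lets one-bit messages reproduce BP with a total delay of one iteration, as we show in Section~\ref{sec:lower}. It is therefore not evident that short messages must slow down decoding at all.

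In this paper we show that they must, on the binary symmetric channel (BSC), the binary-input additive white Gaussian noise (BI-AWGN) channel and other channels with light tails. We determine the loss up to an absolute constant factor, and the factor tends to one for large degrees.

\subsection{Our Contributions}

Let the messages in iteration $t$ take $q_t$ values, with $q_t$ nondecreasing. All results concern the flooding schedule and bits with tree-like computation graphs.

First, for channels whose log-likelihood ratio (LLR) has an exponential moment, and under a standard properness condition on the computation graph, we prove that \emph{every} decoder has bit error probability at least
\begin{equation}
\exp\Big(-C(J-1)^l\prod_{t<l}(1-1/q_t)^{\kappa_J}\Big).
\end{equation}
Here $\kappa_J\ge1/300$, and $\kappa_J\to1$ as $J\to\infty$. The nodes may know the whole graph and keep their entire history, and the check-to-variable messages may have unlimited precision. As in \cite{peng}, the proof passes through a combinatorial weight attached to the computation graph. We replace the minimum Hamming weight by a \emph{confusion weight}, which depends on the decoder. We bound it through a game that accounts for the information that nodes postpone to later iterations.

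Second, below the BP threshold, we give a sigma-delta decoder with bit error probability at most
\begin{equation}
\exp\Big(-c\prod_{t<l}\Big(J-1-\frac{J-2}{q_t}\Big)\Big).
\end{equation}
With one-bit messages, the check nodes in its main stage are XOR gates, and the base of its double-exponential decay is $J/2$. In particular, the decay is doubly exponential for $J=3$.

Together, the two bounds give the following for regular ensembles on these channels below the threshold:
(i) a fixed alphabet of size $q$ lowers the main term $b$ by $\Theta(1/q)$, and the best base $2^b$ is $(1-1/q+o(1))(J-1)$ as $J\to\infty$;
(ii) a decoder can stay within a constant number of iterations of BP if and only if $\sum_t1/q_t<\infty$; and
(iii) with a fixed word length, messages of $\log_2\ln\ln(1/P)+O(1)$ bits are necessary and sufficient to reach BER $P$ within a constant number of iterations of BP.
We do not determine the exact value of $b$ for fixed $J$ and $q$.

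\subsection{Paper Organization}

Section~\ref{sec:pre} defines the codes, channels and decoders. Section~\ref{sec:weight} bounds the error probability in terms of the confusion weight. Section~\ref{sec:lower} derives the lower bound for arbitrary decoders. Section~\ref{sec:upper} presents the sigma-delta decoder and discusses tightness. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:con} concludes. The two main lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:pre}

\subsection{LDPC Codes and Channels}

Fix $3\le J<K$, and write $d=J-1$ throughout. The ensemble LDPC$(N,x^J,x^K)$ is the uniform distribution on Tanner graphs without parallel edges that have $N$ variable nodes of degree $J$ and check nodes of degree $K$. The transmitted codeword is uniform over the code.

The channel $W$ is binary-input, memoryless and output-symmetric. Let $L$ be its LLR when the input is $0$. We call $W$ \emph{light-tailed} if
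\begin{equation}
\label{eq:chi}
\chi\triangleq\E\big[e^{\eta L}\big]<\infty\quad\text{for some }\eta>0 .
\end{equation}
This holds for the BI-AWGN channel and for the BSC with positive crossover probability. It fails for the BEC. We say that $W$ is \emph{below the BP threshold} if the error probability of the variable-to-check messages under density evolution tends to zero.

\subsection{Finite-Precision Decoding and Computation Graph}

A \emph{profile} is a nondecreasing sequence $\boldsymbol q=(q_0,q_1,\dots)$ of integers $q_t\ge2$. Put
\begin{equation}
\Gamma_l=\sum_{t=0}^{l-1}\ln\frac{q_t}{q_t-1},\qquad\text{so that}\qquad
\sum_{t<l}\frac1{q_t}\le\Gamma_l\le\sum_{t<l}\frac2{q_t}.
\end{equation}

\begin{definition}(DECODER WITH PROFILE $\boldsymbol q$)
In iteration $t=0,\dots,l-1$, each variable node sends to each neighboring check node a symbol from an alphabet of size $q_t$. Each check node then sends an arbitrary message to each neighboring variable node. A message may be any measurable function of everything that its sender has received so far, including, for a variable node, its channel output. After $l$ iterations, each variable node decides its bit from the same information. The rules may depend on the edge, the iteration, the graph, the channel, $l$, and shared randomness independent of the transmission.
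\end{definition}

The decoder of Section~\ref{sec:upper} uses at most $q_t$ symbols in both directions. All our results therefore remain true if the check-to-variable messages are restricted as well.

The \emph{computation graph} of a variable node $v$ is the subgraph induced by the nodes within distance $2l$ of $v$. The decision at $v$ depends only on the channel outputs in this subgraph. If it is a tree, its \emph{tree code} consists of the assignments to its variable nodes that satisfy its checks. We call it a \emph{proper tree} if every such assignment extends to a codeword. Some condition of this kind is needed, since a bit that is constant on the code can be decoded without error.

We use one standard fact, and only in passing to ensemble averages. For fixed $l$, the expected fraction of variable nodes of a graph from LDPC$(N,x^J,x^K)$ whose computation graph is a proper tree tends to one as $N\to\infty$ \cite[Chapter 3]{mct}.

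\subsection{Big-O Notation}

Constants, including those implied by $O(\cdot)$, may depend on $J$, $K$ and $W$, except in statements about $J\to\infty$. They never depend on $l$ or on the profile. Inequalities between vectors are coordinatewise.

\section{Performance Bounds Given the Confusion Weight}
\label{sec:weight}

This section reduces the lower bound to a deterministic question about communication on a tree.

\begin{definition}(PROTOCOL AND CONFUSION WEIGHT)
\label{def:protocol}
Let $\mathcal T_l$ be the rooted tree of depth $l$ in which the root has $J$ children and every other inner vertex has $d$ children. A vertex at depth $j$ has \emph{height} $l-j$. Each vertex holds one input bit. In iteration $t=0,\dots,l-1$ of a \emph{protocol} with profile $\boldsymbol q$, two things happen in turn.
\begin{itemize}
\item Each non-root vertex of height at least $t$ sends its parent a \emph{symbol} from an alphabet of size $q_t$.
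\item Each vertex sends an arbitrary \emph{feedback} message to each of its children.
\end{itemize}
Every message is a deterministic function of the sender's bit and of everything it has received so far. At the end, the root outputs a bit $F(x)$, where $x$ is the vector of input bits.

The \emph{confusion weight} of the protocol is the least $w$ for which there are inputs $x,y$ with $F(x)=F(y)$ such that $x$ has at most $w$ ones and $y$ has at most $w$ zeros.
\end{definition}

The tree $\mathcal T_l$ has at most $3d^l$ vertices. Taking $x=y$ shows that the confusion weight is at most $3d^l$, even for unrestricted alphabets.

\begin{theorem}
\label{thm:weight}
Let $W$ be light-tailed, and let the computation graph of $v$ be a proper tree. Suppose that $V\ge3d^l$, that $1\le w\le V$, and that every protocol with profile $\boldsymbol q$ has confusion weight at most $w$. Then, for every decoder with profile $\boldsymbol q$, the error probability $P_v$ of $v$ satisfies
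\begin{equation}
\ln\frac1{P_v}\le C_1\,w\ln\frac{eV}{w},
\end{equation}
where $C_1$ depends only on $W$. The same holds with unrestricted alphabets in both the hypothesis and the conclusion.
\end{theorem}

\begin{proof}
Root the computation graph at $v$. Select $v$, and whenever a variable node is selected, select one child of each of its child checks. The selected variable nodes form a copy of $\mathcal T_l$. Their indicator $s$ belongs to the tree code. It is the minimum-weight word used in \cite{peng}.

By properness, the transmitted word restricted to the computation graph is uniform on the tree code. We may write it as $c+\sigma s$, where $c$ is a uniform word with $c_v=0$, and $\sigma$ is an independent uniform bit. The bit $\sigma$ is the value sent at $v$.

Sample $c$, the shared randomness, and the outputs of the unselected variable nodes. Their joint law does not depend on $\sigma$. For each $u\in\mathcal T_l$, also sample independent outputs $\xi_u^0\sim W(\cdot|c_u)$ and $\xi_u^1\sim W(\cdot|c_u+1)$. Let $F(x)$ be the decision at $v$ when each $u\in\mathcal T_l$ observes $\xi_u^{x_u}$. Then
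\begin{equation}
2P_v=\Prob(F(\boldsymbol0)=1)+\Prob(F(\boldsymbol1)=0).
\end{equation}

Once all these samples are fixed, $F$ is computed by a protocol with profile $\boldsymbol q$. Indeed, let the vertex $u$ simulate the variable node $u$, its child checks, and the unselected branches below those checks. The only messages that pass between different vertices are those between a selected node and its parent check. The upward ones are the symbols, and the downward ones are the feedback. A vertex of height $h$ affects the decision only through iterations $0,\dots,h$.

Let $|x|$ denote the number of ones in $x$. By hypothesis, either some $x$ with $|x|\le w$ has $F(x)=1$, or some $y$ with $|\boldsymbol1-y|\le w$ has $F(y)=0$. Hence
\begin{equation}
\label{eq:union}
1\le\sum_{|x|\le w}\Prob(F(x)=1)+\sum_{|\boldsymbol1-y|\le w}\Prob(F(y)=0).
\end{equation}
Given $c$, the law of $(\xi_u^{x_u})_u$ has a density $R$ with respect to the law of $(\xi_u^0)_u$. Channel symmetry and \eqref{eq:chi} give $\E[R^{1+\eta}]=\chi^{|x|}$. Since $\chi\ge1$, H\"older's inequality yields
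\begin{equation}
\Prob(F(x)=1)\le\chi^{w}(2P_v)^{\eta/(1+\eta)}\qquad(|x|\le w).
\end{equation}
The terms of the second sum in \eqref{eq:union} obey the same bound. Each sum has at most $(eV/w)^w$ terms, so
\begin{equation}
1\le2(e\chi V/w)^w(2P_v)^{\eta/(1+\eta)}.
\end{equation}
Take logarithms and use $w\ge1$ and $\ln(eV/w)\ge1$.
\end{proof}

\begin{remark}
The two-codeword argument of \cite{peng} makes the whole support of $s$ unreliable. Theorem~\ref{thm:weight} pays only for as many positions as are needed to mislead the given decoder.
\end{remark}

\section{Performance Bounds of Arbitrary Finite-Precision Decoders}
\label{sec:lower}

\subsection{Main Result}

\begin{theorem}
\label{thm:lower}
There are numbers $\kappa_J\in[1/300,1)$, with $\kappa_J=1-O(\ln\ln J/\ln J)$ as $J\to\infty$, for which the following holds. Let $W$ be light-tailed, let $l\ge1$, and let the computation graph of $v$ be a proper tree. Then every decoder with profile $\boldsymbol q$ satisfies
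\begin{equation}
P_v\ge\exp\Big(-C(J-1)^l\prod_{t<l}\Big(1-\frac1{q_t}\Big)^{\kappa_J}\Big),
\end{equation}
where $C$ depends only on $J$ and $W$.
\end{theorem}

The theorem rests on the following bound for the confusion weight.

\begin{lemma}
\label{lem:weight}
There are $C_0\ge3$ and $\kappa'_J\in(1/300,1)$, depending only on $J$, with $\kappa_J'=1-O(\ln\ln J/\ln J)$, such that every protocol with profile $\boldsymbol q$ has confusion weight at most $C_0d^le^{-\kappa'_J\Gamma_l}$.
\end{lemma}

The proof is in Appendix~\ref{app:weight}, and its idea is as follows. The bits at each depth reach the root as a wave, one iteration after the previous wave. If the history is fixed, a wave passes through a tree that carries one symbol per edge. An area inequality shows that two quite different waves then produce the same symbol at the top. The difference between them is not destroyed, because the nodes remember it and can report it later. We record it as a debt and charge it to the next wave. That wave is about $d$ times larger, so it can pay the debt and still leave a net gain.

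\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Theorem~\ref{thm:weight} with $V=C_0d^l$ and $w=Ve^{-\kappa'_J\Gamma_l}$. We have $w\ge1$ because $\Gamma_l\le l\ln2$. Thus
\begin{equation}
\ln(1/P_v)\le C_0C_1d^l(1+\kappa'_J\Gamma_l)e^{-\kappa'_J\Gamma_l}.
\end{equation}
Put $\kappa_J=\max\{1/300,\kappa'_J-1/J\}$. Since $\kappa_J<\kappa'_J$, the right side is at most $Cd^le^{-\kappa_J\Gamma_l}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also holds for irregular graphs with variable degrees at most $J$ and check degrees at least two. In the proof of Theorem~\ref{thm:weight}, pad the selected tree with vertices whose bits are ignored.
\end{remark}

\subsection{The Discussion on the Channel Assumption}

Theorem~\ref{thm:lower} is false for the BEC. On each directed edge, send $0$ as long as the BP message is an erasure. Send $1$ in the first iteration in which it is not, and send the value of the bit in the following iteration. The flags travel at the speed of BP. By induction, each value is available one iteration after its flag. Thus $l+1$ iterations with one-bit messages recover every bit that BP recovers in $l$ iterations. The lower bound is therefore more than a count of the bits that cross an edge.

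\section{Performance Bounds of a Sigma-Delta Decoder}
\label{sec:upper}

\subsection{Main Result}

The decoder has two stages. The first stage lasts a constant number $l_0$ of iterations and uses binary messages. For each edge $(v,c)$, it gives $v$ a preliminary estimate $z_0(v\to c)\in\{0,1\}$ of its bit. This stage is described in Appendix~\ref{app:sd}.

In the second stage, $v$ keeps a register $z_t(v\to c)\in[0,1]$ for each edge. Step $t=0,1,\dots$ takes place in iteration $l_0+t$ and uses
\begin{equation}
k_t=\min\{q_t,(t+2)^2\}\le q_{l_0+t}
\end{equation}
symbols. The variable-to-check message is
\begin{equation}
\label{eq:v2c}
u_t(v\to c)=\min\{\lfloor k_tz_t(v\to c)\rfloor,\,k_t-1\}.
\end{equation}
The check node applies the min-sum rule to the centered symbols $\tilde u=k_t-1-2u$:
\begin{equation}
\label{eq:c2v}
\tilde u_t(c\to v)=\prod_{v'\ne v}\operatorname{sgn}\tilde u_t(v'\to c)\cdot\min_{v'\ne v}|\tilde u_t(v'\to c)|,
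\end{equation}
where $v'$ ranges over the neighbors of $c$. The register keeps its rounding remainder and adds the new messages:
\begin{equation}
\label{eq:reg}
z_{t+1}(v\to c)=\frac{k_tz_t(v\to c)-u_t(v\to c)+\sum_{c'\ne c}u_t(c'\to v)}{d(k_t-1)+1}.
\end{equation}
The remainder $k_tz_t-u_t$ lies in $[0,1]$, and hence so does $z_{t+1}$. After $T$ steps, $v$ decides $1$ if and only if $z_T\ge1/2$ on its first edge.

Without the remainder, the update is the quantized averaging rule of \cite{km}. Carrying the remainder forward at a growing scale is the principle of sigma-delta and beta encoders \cite{ddgv}.

\begin{theorem}
\label{thm:upper}
Let $W$ be light-tailed and below the BP threshold. There are $c>0$ and $l_1$ such that, for every profile $\boldsymbol q$, every $l\ge l_1$, and every $v$ whose computation graph is a tree, the decoder above satisfies
\begin{equation}
P_v\le\exp\Big(-c\prod_{t<l}\Big(J-1-\frac{J-2}{q_t}\Big)\Big).
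\end{equation}
\end{theorem}

Write $\beta(q)=d-(d-1)/q$ and $\Lambda_T=\prod_{t<T}\beta(k_t)$. We need the following tail bound, which is proved in Appendix~\ref{app:sd}.

\begin{lemma}
\label{lem:sd}
Under the assumptions of Theorem~\ref{thm:upper}, there are constants $l_0$, $t_0$, $C_2$ and a first stage of $l_0$ iterations such that $P_v\le C_2e^{-\Lambda_T/2}$ whenever $T=l-l_0\ge t_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $d(1-1/q)\le\beta(q)\le d$, and therefore $\beta(k_t)\ge(1-(t+2)^{-2})\beta(q_t)$. Since $\prod_{t\ge0}(1-(t+2)^{-2})=1/2$,
\begin{equation}
\Lambda_T\ge\tfrac12d^{-l_0}\prod_{t<l}\beta(q_t).
\end{equation}
Also $\Lambda_T\ge(3/2)^T$. Hence $C_2e^{-\Lambda_T/2}\le e^{-\Lambda_T/4}$ once $l$ exceeds a constant.
\end{proof}

\subsection{The Discussion on the Tightness of the Bounds}

For each graph, take the infimum of the BER over all decoders with profile $\boldsymbol q$ and $l$ iterations. Average it over LDPC$(N,x^J,x^K)$, and let $P^*_{\boldsymbol q}(l)$ be the lower limit as $N\to\infty$. The upper limit obeys the same bounds. Let $P_{\rm BP}(l)$ be the limiting average BER of BP.

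\begin{corollary}
\label{cor:law}
Let $W$ be light-tailed and below the BP threshold. Uniformly over all profiles and all $l\ge l_1$,
\begin{equation}
\label{eq:law}
l\ln(J-1)-\Gamma_l-O(1)\le\ln\ln\frac1{P^*_{\boldsymbol q}(l)}\le l\ln(J-1)-\kappa_J\Gamma_l+O(1).
\end{equation}
For a constant profile $q_t=q$, every limit point $b$ of $l^{-1}\log_2\ln(1/P^*_{\boldsymbol q}(l))$ satisfies
\begin{equation}
J-1-\frac{J-2}{q}\le2^b\le(J-1)\Big(1-\frac1q\Big)^{\kappa_J}.
\end{equation}
\end{corollary}

\begin{proof}
The expected fraction of bits whose computation graph is a proper tree tends to one. The bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore hold for $P^*_{\boldsymbol q}(l)$. For \eqref{eq:law}, use $\beta(q)\ge d(1-1/q)$.
\end{proof}

Thus $\log_2(J-1)-b$ lies between two absolute constant multiples of $1/q$. Moreover, $2^b/(J-1)\to1-1/q$ as $J\to\infty$. For large degrees, no use of memory, feedback or node-dependent rules improves this ratio.

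\begin{corollary}
\label{cor:iff}
Let $W$ be light-tailed and below the BP threshold.
\begin{enumerate}
\item For a fixed profile $\boldsymbol q$, there is a constant $k$ with $P^*_{\boldsymbol q}(l+k)\le P_{\rm BP}(l)$ for all large $l$ if and only if $\sum_t1/q_t<\infty$.
\item For each $l$, let $\boldsymbol q(l)$ be a constant profile with value $q(l)$. There is a constant $k$ with $P^*_{\boldsymbol q(l)}(l+k)\le P_{\rm BP}(l)$ for all large $l$ if and only if $l/q(l)$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
We first check the known law
\begin{equation}
\label{eq:bp}
\ln\ln(1/P_{\rm BP}(l))=l\ln d+O(1).
\end{equation}
The upper bound follows from Theorem~\ref{thm:weight} with $w=V=3d^l$. On a proper tree, BP makes the optimal decision from the outputs in the computation graph. The lower bound therefore follows from Theorem~\ref{thm:upper} with $q_t=(t+2)^2$.

Now compare \eqref{eq:law} with \eqref{eq:bp}. For a suitable constant $C_3$, the inequality $P^*(l+k)\le P_{\rm BP}(l)$ holds if $k\ln d\ge\Gamma_{l+k}+C_3$, and it fails if $k\ln d<\kappa_J\Gamma_{l+k}-C_3$. Both claims follow, because $\Gamma_l$ is within a factor of two of $\sum_{t<l}1/q_t$.
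\end{proof}

By \eqref{eq:bp}, the condition in the second part is that a message has at least $\log_2\ln\ln(1/P)-O(1)$ bits, where $P=P_{\rm BP}(l)$ is the target BER.

\section{Numerical Illustration}
\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:upper} for constant profiles. Each entry gives the guaranteed base $\beta(q)$. The number in parentheses is $\ln(J-1)/\ln\beta(q)$. As the target BER tends to zero, it bounds the ratio between the iterations of the sigma-delta decoder and those of BP. These values come from the formula and not from simulation. They ignore the first stage, which can be long near the threshold.

\begin{table}[htbp]
\centering
\caption{Base of the decay and asymptotic iteration ratio}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$J$ & 1 bit & 2 bits & 3 bits & 4 bits & BP\\
\midrule
3 & 1.5 (1.71) & 1.75 (1.24) & 1.875 (1.10) & 1.9375 (1.05) & 2\\
4 & 2 (1.58) & 2.5 (1.20) & 2.75 (1.09) & 2.875 (1.04) & 3\\
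6 & 3 (1.46) & 4 (1.16) & 4.5 (1.07) & 4.75 (1.03) & 5\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:con}

We have bounded the best BER of regular LDPC ensembles as a joint function of the number of iterations and a nondecreasing message precision, for light-tailed channels below the BP threshold. An iteration with $q$-ary messages costs $\Theta(1/q)$ in $\ln\ln(1/P)$, however much the nodes remember or compute. This gives an exact criterion for keeping pace with BP, and it shows that a sigma-delta rule has the optimal base to leading order as the degree grows.

Several questions remain. The constant $1/300$ has not been optimized, and the exact base for a given pair $(J,q)$ is open. Layered schedules are not covered. Nor are iteration counts so large that the computation graphs contain cycles.

\appendices

\section{Proof of Lemma~\ref{lem:weight}}
\label{app:weight}

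For $p=(p^{(1)},p^{(2)})\in[0,\infty)^2$, write $\size p=\sqrt{p^{(1)}p^{(2)}}$. The first coordinate will count ones, and the second will count zeros. The product of two error exponents was used as a potential for binary messages in \cite{km}.

\subsection{An area inequality}

A \emph{menu} is a finite set $X\subset[0,\infty)^2$ that contains a point on each coordinate axis. Let $g_X$ and $f_X$ be the functions on $[0,\infty)$ whose epigraphs are $X+[0,\infty)^2$ and its convex hull. Then $g_X$ is a nonincreasing step function, $f_X\le g_X$ is convex and piecewise linear, and both vanish eventually. Put
\begin{equation}
A(X)=\int g_X,\qquad H(X)=\int f_X,\qquad \Delta(X)=A(X)-H(X).
\end{equation}
Every menu contains a point that is at most $(\sqrt{A(X)},\sqrt{A(X)})$. Otherwise a square of area greater than $A(X)$ would lie below $g_X$.

\begin{lemma}
\label{lem:area}
Let $X_1,\dots,X_d$ and $X'$ be menus with at most $q$ points each. Suppose that every point of $P=X_1+\dots+X_d$ is at least some point of $X'$. Then
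\begin{equation}
A(X')\le\gamma_q^2\max_iA(X_i),\qquad\gamma_q\triangleq d-\frac{d-\sqrt d}{q}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: sums.} We claim that
\begin{equation}
\label{eq:sums}
H(P)\le d\sum_iH(X_i),\qquad\Delta(P)\le\sum_i\Delta(X_i).
\end{equation}
Along the ray at angle $\phi\in(0,\pi/2)$, let $\rho_X(\phi)$ be the distance from the origin to the epigraph of $f_X$. Then $H(X)=\frac12\int\rho_X^2\,d\phi$ and $\rho_P\le\sum_i\rho_{X_i}$. The Cauchy--Schwarz inequality gives the first claim, which is a weak form of the reversed Brunn--Minkowski inequality for coconvex sets \cite{kt}.

The graph of $f_P$ is obtained by arranging the edges of all the $f_{X_i}$ in order of slope. An edge of $f_{X_i}$ appears translated by a sum $y$ of points of the other menus, and $X_i+y\subset P$. Over that edge, $g_P-f_P$ is therefore at most the translate of $g_{X_i}-f_{X_i}$. Integration gives the second claim.

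\emph{Step 2: approximation by steps.} Let $f=f_X$ and $g=g_{X''}$, where $X$ is any menu and $X''$ is a menu with at most $q$ points. Put $U_+=\int(g-f)_+$ and $U_-=\int(f-g)_+$. We claim that
\begin{equation}
\label{eq:arcs}
\sqrt{H(X)}\le\sqrt{(q-1)U_+}+\sqrt{qU_-}.
\end{equation}
Let $r^*$ be the first zero of $f$. We may assume that $r^*>0$. For an interval $I=[r,r']\subset[0,r^*]$, put $a(I)=\int_I(f-f(r'))$.

The function $\sqrt{a(\cdot)}$ is subadditive on adjacent intervals. To see this, take $I=[r_0,r_1]$ and $I'=[r_1,r_2]$ of positive length, and let $-\sigma<0$ be a supporting slope of $f$ at $r_1$. Put $\ell=r_1-r_0$ and $\ell'=f(r_1)-f(r_2)$. Convexity gives $a(I)\ge\sigma\ell^2/2$ and $a(I')\ge\ell'^2/(2\sigma)$. Hence
\begin{equation}
a(I\cup I')=a(I)+a(I')+\ell\ell'\le\Big(\sqrt{a(I)}+\sqrt{a(I')}\Big)^2 .
\end{equation}

Cut $[0,r^*)$ into the at most $q$ intervals on which $g$ is constant. Split each into a left part where $f>g$ and a right part where $f\le g$. There are at most $q$ left parts. There are at most $q-1$ right parts, since none occurs where $g=0$. On a left part $I$ we have $a(I)\le\int_I(f-g)$. On a right part $I=[r,r']$, the graph of $f$ lies below its chord, so
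\begin{equation}
a(I)\le\int_I(f(r)-f)\le\int_I(g-f).
\end{equation}
Since $H(X)=a([0,r^*])$, subadditivity and Cauchy--Schwarz prove \eqref{eq:arcs}.

Taking $X=X''=X_i$ gives $U_-=0$ and $H(X_i)\le(q-1)\Delta(X_i)$. That is,
\begin{equation}
\label{eq:lech}
\Delta(X_i)\ge A(X_i)/q .
\end{equation}
This is a relative of Lech's inequality for monomial ideals \cite{lech}.

\emph{Step 3: conclusion.} Take $X=P$ and $X''=X'$. Then $A(X')=H(P)+U_+-U_-$. Moreover $U_+\le\Delta(P)$, because $g_{X'}\le g_P$. Put $\tau=(1-1/q)(\sqrt d-1)$. By \eqref{eq:arcs} and Cauchy--Schwarz,
\begin{equation}
H(P)\le\Big(\frac{q-1}{\tau}+q\Big)(\tau U_++U_-)=\frac{q\sqrt d}{\sqrt d-1}(\tau U_++U_-).
\end{equation}
We use this to eliminate $U_-$, noting that $1-\frac{\sqrt d-1}{q\sqrt d}=\gamma_q/d$ and $1+\tau=\gamma_q/\sqrt d$. With \eqref{eq:sums} and \eqref{eq:lech}, we obtain
\begin{equation}
\begin{split}
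A(X')&\le\frac{\gamma_q}{d}\Big(H(P)+\sqrt d\,\Delta(P)\Big)\\
&\le\frac{\gamma_q}{d}\sum_i\Big(dA(X_i)-(d-\sqrt d)\Delta(X_i)\Big)
\le\frac{\gamma_q^2}{d}\sum_iA(X_i).
\end{split}
\end{equation}
\end{proof}

Put $\alpha=1-\log_2(1+d^{-1/2})\in(0,1)$. The concave function $(1-r)^\alpha$ agrees with $1-(1-d^{-1/2})r$ at $r=0$ and $r=1/2$. Therefore
\begin{equation}
\label{eq:alpha}
\gamma_q\le d(1-1/q)^\alpha\qquad(q\ge2).
\end{equation}

\subsection{A game for protocols with memory}

Consider the subtree below a non-root vertex of height $h$, which we call its \emph{top}. Level $j$ of the subtree consists of the $d^j$ vertices at distance $j$ from the top. The symbol sent by the top in iteration $t$ depends only on the bits in levels $0,\dots,t$ and on the feedback $\varphi_0,\dots,\varphi_{t-1}$ from its parent.

\begin{definition}(BUDGET GAME)
Fix the rules in the subtree and positive numbers $M_0,\dots,M_h$. In move $t=0,\dots,h$, an opponent announces the feedback $\varphi_{t-1}$ (if $t\ge1$) and a \emph{budget} $p_t$ with $\size{p_t}\ge M_t$. A player replies with a symbol $m_t$. The player \emph{survives} the move if there are two assignments $x,y$ to levels $0,\dots,t$ such that:
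\begin{itemize}
\item under either assignment, the top sends $m_0,\dots,m_t$ when it receives $\varphi_0,\dots,\varphi_{t-1}$;
\item $x$ has at most $\sum_{i\le t}p_i^{(1)}$ ones, and $y$ has at most $\sum_{i\le t}p_i^{(2)}$ zeros.
\end{itemize}
The sequence $(M_0,\dots,M_h)$ is \emph{safe at height $h$} if, for all rules with profile $\boldsymbol q$, the player has a strategy that survives every move.
\end{definition}

The sequence $(1,d,\dots,d^h)$ is safe. In move $t$, one coordinate of $p_t$ is at least $d^t$. If it is the first, the player sets all of level $t$ to one, and otherwise to zero. The player then announces the resulting symbol. We call this the \emph{direct strategy}.

Fix $0<\epsilon<1$, and put $\omega=1/\epsilon-\epsilon$. Let $Y$ be a finite subset of the arc $\{(r,1/r):\epsilon\le r\le1/\epsilon\}$ that contains both endpoints. Then $X=Y-(\epsilon,\epsilon)$ is a menu. Suppose that $G>0$ and $\theta\in(0,1)$ satisfy
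\begin{equation}
\label{eq:cond}
\theta^2\ge\frac\omega d+(\epsilon+\delta)^2,\qquad\delta\triangleq e^{-\alpha G}\sqrt{A(X)} .
\end{equation}

\begin{lemma}
\label{lem:block}
Assume \eqref{eq:cond}. Let $(M_0,\dots,M_h)$ be safe at height $h$, with $M_t\ge d\theta M_{t-1}$ for $1\le t\le h$. Suppose that
\begin{equation}
\label{eq:blockweight}
\sum_{i=h+1}^{h+n}\ln\frac{q_i}{q_i-1}\ge G .
\end{equation}
Then $(1,d,\dots,d^{n-1},\theta d^nM_0,\dots,\theta d^nM_h)$ is safe at height $h+n$.
\end{lemma}

\begin{proof}
Call levels $0,\dots,n-1$ the \emph{block}, and call the $D=d^n$ vertices of level $n$ the \emph{bottom vertices}. Fix a surviving strategy in the game of each bottom vertex. In moves $0,\dots,n-1$, the player uses the direct strategy. This fixes the bits of the block once and for all. Their numbers of ones and zeros are bounded by the two coordinates of $p_0+\dots+p_{n-1}$.

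\emph{Executions.} For $t\ge n-1$, an \emph{execution of stage $t$} records, for each vertex of level $j\le n$, its symbols in iterations up to $t-j$ and the feedback it receives in iterations up to $t-j-1$. It also records, for each bottom vertex, the budgets of moves $0,\dots,t-n$ of its game. We require three things:
\begin{itemize}
\item the top receives the feedback announced by the opponent;
\item the vertices of the block follow their rules;
\item the symbols of each bottom vertex are the replies of its strategy to the recorded feedback and budgets.
\end{itemize}
Let $B(E)$ be the sum of all bottom budgets in an execution $E$. There is exactly one execution of stage $n-1$, and it has $B=0$.

Suppose that we assign bits to each bottom subtree so that it returns its recorded symbols when given its recorded feedback. Induction on the iterations shows that the true run then agrees with $E$. This is the usual cut-and-paste property of protocols \cite{kn}. The bottom strategies survive, so $E$ can be realized with at most $B(E)^{(1)}$ ones below the block. It can also be realized with at most $B(E)^{(2)}$ zeros below the block.

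We next describe how an execution of stage $t-1$ extends to stage $t$. The new feedback to a vertex of level $j\ge1$ belongs to iteration $t-j-1$. It depends on the symbols its parent has received up to that iteration and on the parent's earlier feedback. All of these are recorded in stage $t-1$. Thus, once $\varphi_{t-1}$ is announced, all new feedback is determined. We may then choose a new budget for each bottom vertex independently, and this choice determines its new symbol. The new symbol of each block vertex is a \emph{fixed} function of the new symbols of its $d$ children, since all its other arguments are already determined.

\emph{The invariant.} Put $\Sigma_t=p_n+\dots+p_t$, with $\Sigma_{n-1}=0$. After move $t\ge n-1$, the player keeps two executions $E_1,E_2$ of stage $t$. In both, the top sends the announced symbols $m_0,\dots,m_t$. They satisfy
\begin{equation}
\label{eq:inv}
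B(E_1)\le\Sigma_t+(0,r^{(2)}),\qquad B(E_2)\le\Sigma_t+(r^{(1)},0)
\end{equation}
for a \emph{debt} $r\in[0,\infty)^2$. We require $r=0$ if $t=n-1$, and $\size r\le D\omega M_{t-n}$ if $t\ge n$. The invariant implies survival: realize $E_1$ with few ones and $E_2$ with few zeros. It holds for $t=n-1$. Assume that it holds after move $t-1$, where $t\ge n$, and write $M=M_{t-n}$.

\emph{Paying the debt.} The opponent announces $p=p_t$ with $\size p\ge\theta DM$. The old debt satisfies $\size r\le D\omega M/(d\theta)$. Hence
\begin{equation}
\min\Big\{\frac{r^{(1)}}{p^{(1)}},\frac{r^{(2)}}{p^{(2)}}\Big\}\le\frac{\size r}{\size p}\le\frac{\omega}{d\theta^2}<1 .
\end{equation}
If the second ratio attains the minimum, put $E=E_1$ and $\tilde p=p-(0,r^{(2)})$. Otherwise put $E=E_2$ and $\tilde p=p-(r^{(1)},0)$. In either case, \eqref{eq:inv} and \eqref{eq:cond} give
\begin{equation}
\label{eq:paid}
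B(E)\le\Sigma_t-\tilde p,\qquad
\size{\tilde p}\ge\sqrt{\theta^2-\omega/d}\;DM\ge(\epsilon+\delta)DM .
\end{equation}
The other execution is discarded. Both new executions will extend $E$.

Put $\lambda=\sqrt{\tilde p^{(1)}/\tilde p^{(2)}}$, and define the linear map $\Phi(y)=M(\lambda y^{(1)},y^{(2)}/\lambda)$. Then
\begin{equation}
\label{eq:frame}
\tilde p\ge D(\epsilon+\delta)\Phi(1,1),\qquad\size{\Phi(y)}=M\quad(y\in Y).
\end{equation}
So each $\Phi(y)$ with $y\in Y$ is a legal budget for move $t-n$ of a bottom game.

\emph{Confusing the new wave.} Let each bottom vertex $i$ choose $y_i\in Y$ and receive the budget $\Phi(y_i)$. Consider a vertex $u$ of level at most $n$, and a new symbol that $u$ can send under some choice. Associate with this symbol a point in the plane. Its first coordinate is the minimum of $\sum_i(y_i^{(1)}-\epsilon)$ over the choices that produce the symbol, where $i$ ranges over the bottom vertices in the subtree of $u$. Its second coordinate is the separate minimum of $\sum_i(y_i^{(2)}-\epsilon)$. These points form a menu $X_u$, because $Y$ contains both endpoints of the arc.

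If $u$ is a bottom vertex, then $A(X_u)\le A(X)$. Now let $u$ be a block vertex of height $j$. It sends only in iterations up to $j$, and the profile is nondecreasing. Hence $X_u$ and the menus of the children of $u$ have at most $q_j$ points each. If certain symbols of the children produce a symbol of $u$, the sum of their points is at least the point of that symbol, because choices in different subtrees can be combined freely. Lemma~\ref{lem:area} therefore applies at $u$ with $q=q_j$. By \eqref{eq:alpha} and \eqref{eq:blockweight}, the menu of the top has area at most
\begin{equation}
A(X)\prod_{j=h+1}^{h+n}\gamma_{q_j}^2\le D^2\delta^2 .
\end{equation}
It thus contains a point that is at most $(D\delta,D\delta)$. The player announces the corresponding symbol as $m_t$.

One choice that produces $m_t$ has $\sum_iy_i^{(1)}\le D(\epsilon+\delta)$. Another has $\sum_iy_i^{(2)}\le D(\epsilon+\delta)$. In each case, the sum of the remaining coordinates is at most $D/\epsilon\le D(\epsilon+\delta)+D\omega$. Let $E_1$ and $E_2$ be the two resulting extensions of $E$. By \eqref{eq:paid} and \eqref{eq:frame}, they satisfy \eqref{eq:inv} with the new debt $r=D\omega\Phi(1,1)$. Since $\size r=D\omega M$, the invariant is restored.
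\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Take parameters that satisfy \eqref{eq:cond} and $d\theta\ge3/2$. Give height $i$ the weight $\ln(q_i/(q_i-1))\le\ln2$. Going down from height $l-1$ to height $1$, form consecutive blocks, and close each block as soon as its weight reaches $G$. Each block has weight less than $G+\ln2$. The unused heights $1,\dots,h_0$ have total weight less than $G$. The number $n_b$ of blocks therefore satisfies
\begin{equation}
n_b\ge\frac{\Gamma_l}{G+\ln2}-1 .
\end{equation}

Start from the safe sequence $(1,d,\dots,d^{h_0})$, and apply Lemma~\ref{lem:block} to the blocks from the bottom up. At every step, the sequence begins with $1$ and the ratio of consecutive terms is $d$ or $d\theta$, so the lemma applies again. We obtain a safe sequence at height $l-1$ with $M_{l-1}=d^{l-1}\theta^{n_b}$ and $\sum_tM_t\le3M_{l-1}$.

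Now set the bit of the root to $0$, and let the root act as the opponent in the games of its $J$ children. It announces the budgets $(M_t,M_t)$ and the feedback prescribed by its own rule. After the last move, combine the $J$ assignments with few ones into an input $x$, and those with few zeros into an input $y$. The root receives the same symbols under $x$ and $y$, so $F(x)=F(y)$. The confusion weight is therefore at most
\begin{equation}
1+3JM_{l-1}\le6d^l\theta^{n_b}\le\frac6\theta\,d^le^{-\kappa'\Gamma_l},\qquad
\kappa'=\frac{\ln(1/\theta)}{G+\ln2}.
\end{equation}
It remains to choose the parameters.

\emph{All degrees.} Take $\epsilon=3/4$, let $Y$ consist of the two endpoints, and put $G=14$ and $\theta=0.95$. Then $\sqrt{A(X)}=\omega=7/12$. For $d\ge2$ we have $\alpha>0.22$, so $\delta<\frac7{12}e^{-3}<0.03$. Condition \eqref{eq:cond} holds because
\begin{equation}
\frac7{24}+0.78^2<0.901<\theta^2 .
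\end{equation}
Also $d\theta\ge1.9$. This choice gives $\kappa'>0.0034>1/300$.

\emph{Large degrees.} For $d\ge64$, put $s=\lfloor\log_8d\rfloor\ge2$, and take
\begin{equation}
\epsilon=2^{-s},\quad Y=\{(2^j,2^{-j}):j\in\mathbb Z,\ |j|\le s\},\quad
G=\frac{\ln(2^s\sqrt{2s})}{\alpha},\quad\theta=3\epsilon .
\end{equation}
Each of the $2s$ steps of $g_X$ has area at most one, so $A(X)\le2s$ and $\delta\le\epsilon$. Moreover $\omega/d\le2^s/8^s=\epsilon^2$. Thus \eqref{eq:cond} holds, and $d\theta\ge3/2$. Since $\alpha=1-O(d^{-1/2})$,
\begin{equation}
\kappa'=\frac{s\ln2-\ln3}{\alpha^{-1}\big(s\ln2+\frac12\ln(2s)\big)+\ln2}=1-O\Big(\frac{\ln\ln d}{\ln d}\Big).
\end{equation}
Both choices give $\kappa'<1$. Let $\kappa'_J$ be the larger of the available values.
\end{proof}

\section{Proof of Lemma~\ref{lem:sd}}
\label{app:sd}

We work on the infinite $(J,K)$-regular tree and condition on the transmitted word. The \emph{branch} of an edge $v\to c$ is the component that contains $v$ after this edge is deleted.

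\subsection{The first stage}

Let $\varepsilon_0>0$, to be fixed below. The channel is below the BP threshold. Hence, for some $j_0$, the BP message on $v\to c$, computed from the outputs in its branch within distance $2j_0$ of $v$, has the correct strict sign with probability at least $1-\varepsilon_0/2$.

This message is a continuous function of finitely many LLRs, which are almost surely finite. Replace the LLRs by a sufficiently fine finite quantization. The sign is then correct with probability at least $1-\varepsilon_0$, for each of the finitely many local transmitted patterns. The nodes can forward the required quantized values bit by bit in a constant number $l_0\ge j_0$ of iterations. Let $z_0(v\to c)$ be the resulting estimate.

The estimate, and hence every later register value on $v\to c$, depends only on outputs in the branch of that edge. The decision after $T$ steps involves only outputs within distance $2(T+j_0)\le2l$ of $v$. The analysis on the infinite tree therefore applies whenever the computation graph is a tree.

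\subsection{A conservation law}

On an edge at a variable node whose transmitted bit is $0$, put $\bar z_t=z_t$ and $\bar u_t=u_t$. If the bit is $1$, put $\bar z_t=1-z_t$ and $\bar u_t=k_t-1-u_t$. These quantities measure the deviation from the correct extreme value. Equation \eqref{eq:reg} holds for the barred quantities as well, and
\begin{equation}
\label{eq:rem}
0\le k_t\bar z_t-\bar u_t\le1 .
\end{equation}

The min-sum of real numbers is at least their minimum. In \eqref{eq:c2v}, multiply each centered symbol by $-1$ if its variable node transmitted $1$. The transmitted word satisfies the check, so the equation is preserved. It follows that
\begin{equation}
\label{eq:check}
\bar u_t(c\to v)\le\max_{v'\ne v}\bar u_t(v'\to c)\le\sum_{v'\ne v}\bar u_t(v'\to c).
\end{equation}

Put $s_t=\Lambda_t/k_t$, so that $\Lambda_{t+1}=s_t(d(k_t-1)+1)$. For a variable-to-check edge $e$, define
\begin{equation}
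S_t(e)=\sum_{i<t}s_i\bar u_i(e),\qquad Z_t(e)=\Lambda_t\bar z_t(e)+S_t(e).
\end{equation}
These are the deviation already sent, and its total with the deviation still stored. Let $e'$ range over the $\nu=d(K-1)$ variable-to-check edges that feed $e$. By \eqref{eq:reg} and \eqref{eq:check},
\begin{equation}
Z_{t+1}(e)-Z_t(e)\le s_t\sum_{e'}\bar u_t(e').
\end{equation}
We have $Z_0\le1$, and \eqref{eq:rem} gives $s_t\bar u_t\le\Lambda_t\bar z_t$. Hence
\begin{equation}
\label{eq:cons}
S_{t+1}(e)\le Z_t(e)\le1+\sum_{e'}S_t(e').
\end{equation}
The terms $S_t(e')$ are independent, because they depend on disjoint branches.

\subsection{Exponential moments}

Put $\lambda_t=1+1/(t+1)$. Let $\psi_t$ be the supremum of $\E[e^{\lambda_tS_t(e)}]$ over edges and transmitted words. By \eqref{eq:cons},
\begin{equation}
\label{eq:mom}
\E\big[e^{\lambda_tZ_t(e)}\big]\le e^2\psi_t^\nu .
\end{equation}
If $\bar u_t(e)=0$, then $S_{t+1}(e)=S_t(e)$. Otherwise $s_t\le S_{t+1}(e)\le Z_t(e)$. In both cases,
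\begin{equation}
e^{\lambda_{t+1}S_{t+1}(e)}\le e^{\lambda_tS_t(e)}+e^{-(\lambda_t-\lambda_{t+1})s_t}e^{\lambda_tZ_t(e)} .
\end{equation}
Since $\Lambda_t\ge(3/2)^t$ and $k_t\le(t+2)^2$, we obtain
\begin{equation}
\label{eq:rec}
\psi_{t+1}\le\psi_t+e^2\psi_t^\nu\exp\Big(-\frac{(3/2)^t}{(t+2)^4}\Big).
\end{equation}

Choose $t_0\ge1$ so that
\begin{equation}
e^22^\nu\sum_{t\ge t_0}\exp\Big(-\frac{(3/2)^t}{(t+2)^4}\Big)\le\frac12 .
\end{equation}
We always have $S_{t_0}(e)\le\sum_{i<t_0}\Lambda_i\le d^{t_0}$. Moreover, $S_{t_0}(e)=0$ unless one of at most $\nu^{t_0}$ preliminary estimates is wrong. Therefore
\begin{equation}
\psi_{t_0}\le1+\nu^{t_0}\varepsilon_0\,e^{2d^{t_0}} .
\end{equation}
Fix $\varepsilon_0$ so that the right side is at most $3/2$. Neither $t_0$ nor $\varepsilon_0$ depends on the profile. Induction with \eqref{eq:rec} now gives $\psi_t\le2$ for all $t\ge t_0$.

A wrong decision after $T\ge t_0$ steps implies $\bar z_T\ge1/2$ on the deciding edge, and hence $Z_T\ge\Lambda_T/2$. Since $\lambda_T\ge1$, Markov's inequality and \eqref{eq:mom} give
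\begin{equation}
P_v\le e^22^\nu e^{-\Lambda_T/2}.
\end{equation}
This proves Lemma~\ref{lem:sd}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{ru01} T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{lentmaier} M.~Lentmaier, D.~V. Truhachev, K.~S. Zigangirov, and D.~J. Costello, ``An analysis of the block error probability performance of iterative decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.

\bibitem{grover} P.~Grover, K.~Woyach, and A.~Sahai, ``Towards a communication-theoretic understanding of system-level power consumption,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~29, no.~8, 2011.

\bibitem{peng} Q.~Peng, D.~Yin, D.~Chang, Y.~Li, H.~Zhang, G.~Yan, and G.~Wang, ``On the performance of low-complexity decoders of LDPC codes,'' arXiv:2403.19266.

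\bibitem{ganesan} K.~Ganesan, P.~Grover, J.~Rabaey, and A.~Goldsmith, ``On the total power capacity of regular-LDPC codes with iterative message-passing decoders,'' arXiv:1504.01019.

\bibitem{kudekar} S.~Kudekar, T.~Richardson, and A.~Iyengar, ``Analysis of saturated belief propagation decoding of low-density parity-check codes,'' arXiv:1412.8090.

\bibitem{km} Y.~Kanoria and A.~Montanari, ``Subexponential convergence for information aggregation on regular trees,'' arXiv:1104.2939.

\bibitem{zhang} Z.~Zhang, E.~K.~P. Chong, A.~Pezeshki, W.~Moran, and S.~D. Howard, ``Learning in hierarchical social networks,'' arXiv:1206.0652.

\bibitem{mobini} N.~Mobini, A.~H. Banihashemi, and S.~Hemati, ``A differential binary message-passing LDPC decoder,'' \emph{IEEE Trans. Commun.}, vol.~57, no.~9, 2009.

\bibitem{mct} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

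\bibitem{ddgv} I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk, and V.~A. Vaishampayan, ``A/D conversion with imperfect quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.

\bibitem{kt} A.~Khovanskii and V.~Timorin, ``On the theory of coconvex bodies,'' \emph{Discrete Comput. Geom.}, vol.~52, 2014.

\bibitem{lech} C.~Lech, ``Note on multiplicities of ideals,'' \emph{Ark. Mat.}, vol.~4, 1960.

\bibitem{kn} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
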